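# Column-Budget Adversarial Learning and Feature Concentration in Structured Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how adversarial training prunes features of categorical data when the adversary must output valid records and may change at most an $\varepsilon$ fraction of each column. All results concern the population loss.

For every data distribution we identify a set of at most $J/(2\varepsilon^2)$ features, where $J$ is the multi-information of the features and the label, outside which pruning is free. For every model and every loss, freezing the other features at random constants does not increase the adversarial loss on average. If the features are independent and the binary label depends on them arbitrarily, adversarial training of a network of any architecture therefore has the same optimal value on $(\ln 2)/(2\varepsilon^2)$ features as on all of them. For unrestricted models and convex losses, exact pruning extends to features satisfying Dobrushin's condition.

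For arbitrarily dependent features, binary labels and the error loss, we show that $O((1+D)/(\varepsilon\delta)^2)$ features bring unrestricted models within $\delta$ of the optimum, where $D$ is the dual total correlation of the features. At constant $\delta$ this order is optimal for $D=0$ and for $D\ge 5\ln(1/\varepsilon)$. No upper bound depends explicitly on the number of features or their cardinalities.

## 1 Introduction

Chalasani, Jha, Sadagopan and Wu [1] observed that $\ell_\infty$-adversarial training of logistic models on tabular data discards most feature weights at little cost in accuracy. They explained this by analyzing one expected SGD step, with features that are independent given the label. A later version [2] treats more general 1-layer models and reports sparse attributions in deep networks experimentally. Three questions are raised in [1]:

- **Hidden layers.** Does the pruning effect extend to nonlinear models?
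- **Accuracy.** Can pruning be linked to performance on natural data?
- **Valid perturbations.** An $\ell_\infty$ perturbation of a one-hot vector encodes no actual record. Would an adversary confined to valid records concentrate the model even more?

We show that an answer to the third question also gives answers to the first two. The adversary of [1] moves every encoded coordinate by at most $\varepsilon$. Ours must produce valid records, and moves every encoded coordinate by at most $\varepsilon$ *on average*. Against this adversary we find:

> Adversarial training acts as a relevance filter for every architecture, loss and distribution. Features that jointly add at most $2\varepsilon^2$ nats each to the multi-information can be deleted at no cost.

The choice of adversary matters. Against the original one, a deep network can round its inputs and need not prune anything (Proposition 5.1). Our results therefore complement those of [1, 2] and do not contain them.

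There has been other work on why robust models are sparse. Tsipras et al. [3] show that robust classifiers must discard weak features in a specific data model. Lunk et al. [4] relate sparse saliency maps to the $\ell_1$ gradient penalty induced by $\ell_\infty$ training. Valid categorical attacks with per-record constraints are studied in [5, 6]. Per-column corruption budgets appear in robust mean estimation [7], and our training objective is a form of distributionally robust optimization [8, 9].

The closest architecture-free results are junta theorems, due to Friedgut [10] for Boolean functions and to Austin [11] for $\ell_\infty$-Lipschitz functions. They concern product measures, are approximate, and require exponentially many features. Influence inequalities for Gibbs measures on bounded-degree graphs appear in [12]. Polynomial bounds for all distributions are classical for linear models, through Maurey's sampling argument [13].

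### 1.1 Description of Results

Our main contributions are:

- **Exact pruning (Theorem 3.1).** A single feature set, determined by the distribution and $\varepsilon$, works for all models and losses at once. It has at most $J/(2\varepsilon^2)$ elements, and the constant 2 cannot be improved. For bounded losses, natural accuracy is also controlled (Section 3.3).
- **Weak dependence (Theorem 3.2).** Under Dobrushin's condition with constant $\alpha$, unrestricted models with a convex loss need only $H(Y)/(2(1-\alpha)^2\varepsilon^2)$ features, again with no loss.
- **Arbitrary dependence (Theorem 4.1).** For binary labels, the error loss and unrestricted models, $O((1+D)/(\varepsilon\delta)^2)$ features suffice up to error $\delta$. For example, $D\le\ln M$ for any mixture of $M$ product distributions.
- **Lower bounds (Section 5).** These match the orders above in the stated ranges. They also show that imposing the budget record by record can require exponentially many features.

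## 2 Background, Definitions and Notation

### 2.1 Datasets and Models

A record is a point $x\in\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$. The sets $\mathcal X_i$ and the label set are finite. The data $(X,Y)$ have an arbitrary law, and $\mu_i$ is the law of $X_i$. We write $X_S$ for the features in $S\subseteq[d]$, and $X_{-i}$ for all features except the $i$-th.

A model is any function $f$ on $\mathcal X$, and a loss is any real function $\ell(f(x),y)$. A model *reads only* $S$ if it is a function of $x_S$. For an assignment $r$ to the features outside $S$, the *frozen* model is
$$f_r(x)=f(x_S,r).$$
In a network on one-hot inputs, freezing deletes first-layer weights and changes first-layer biases. Networks of a given architecture with such biases, logistic models with an intercept, and tree ensembles are all closed under freezing.

### 2.2 The Column-Budget Adversary

An *$\varepsilon$-attack*, for $0<\varepsilon\le 1/2$, is a random record $X'\in\mathcal X$, jointly distributed with $(X,Y)$, such that
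$$\Pr[X_i'\ne X_i]\le\varepsilon\qquad\text{for every } i\in[d].$$
Adversarial training minimizes
$$L_\varepsilon(f)=\max_{\varepsilon\text{-attacks}}\mathbb E\,\ell(f(X'),Y).$$
The maximum is attained, since it is a finite linear program. The natural loss is $L_0(f)=\mathbb E\,\ell(f(X),Y)\le L_\varepsilon(f)$.

### 2.3 Measures of Dependence

Entropies are in nats. The *multi-information* of a feature set and the label is
$$J(S)=\sum_{i\in S}H(X_i)-H(X_S\mid Y),\qquad J=J([d]).$$
It is nondecreasing, and $J(\emptyset)=0$. If the features are independent, then $J(S)=I(X_S;Y)\le H(Y)$. If they are independent given $Y$, then $J(S)=\sum_{i\in S}I(X_i;Y)$.

The *dual total correlation* [14] of the features is
$$D=H(X)-\sum_i H(X_i\mid X_{-i}).$$
If the features are independent given a latent variable $Z$, then $H(X_i\mid X_{-i})\ge H(X_i\mid Z)$, so $D\le I(X;Z)$.

### 2.4 Sequential Coupling

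The following coupling is due to Marton [15].

**Lemma 2.1 (Sequential coupling).** *Let $V,X_1,\dots,X_m$ be finite-valued, and let $q_j(\cdot\mid V)$ be distributions for $X_j$. Put*
$$\kappa_j=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_j\mid V,X_{<j})\,\big\|\,q_j(\cdot\mid V)\big).$$
*There are $R_1,\dots,R_m$, conditionally independent given $V$ with laws $q_j(\cdot\mid V)$, such that $\Pr[R_j\ne X_j]\le\sqrt{\kappa_j/2}$.*

*Proof.* Generate the pairs $(X_j,R_j)$ in order. Given the past, use a maximal coupling of $\mathrm{Law}(X_j\mid V,X_{<j})$ and $q_j(\cdot\mid V)$. Both sequences have the required laws. The bound follows from Pinsker's and Jensen's inequalities. ∎

## 3 Analysis of Exact Pruning

We will show that the adversary can afford to turn all features outside a small set into pure noise. Lemma 2.1 does this one column at a time, but a fixed order may overspend on some columns. For a parity label, the entire cost falls on the last relevant column. We therefore randomize the order.

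### 3.1 Spreading the Cost over Columns

Let $F$ be a nondecreasing set function with $F(\emptyset)=0$, and let $\theta>0$. Call $S$ *$\theta$-closed for $F$* if
$$F(S\cup U)-F(S)\le\theta|U|\qquad\text{for all }U\subseteq S^c.\tag{1}$$
Given an ordering of $S^c$, the *increment* of $j$ is the increase in $F$ when $j$ is added to $S$ and the predecessors of $j$.

**Lemma 3.1 (Closed sets and random orders).**

1. *Every maximizer $S$ of $F(S)-\theta|S|$ is $\theta$-closed and has $|S|\le F([d])/\theta$.*
2. *If $S$ is $\theta$-closed, there is a random ordering of $S^c$ in which every element has expected increment at most $\theta$.*

*Proof.* For the first part, compare $S$ with $S\cup U$ and with $\emptyset$.

For the second, by the minimax theorem it suffices to find, for each probability vector $w$ on $S^c$, an ordering whose increments $\kappa_j$ satisfy $\sum_jw_j\kappa_j\le\theta$. Order by decreasing $w_j$. Each set $U_t=\{j:w_j>t\}$ is then an initial segment, so
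$$\sum_jw_j\kappa_j=\int_0^\infty\big(F(S\cup U_t)-F(S)\big)\,dt\le\theta\int_0^\infty|U_t|\,dt=\theta.\qquad∎$$

Sorting by weight is the greedy argument of Edmonds [16]. No submodularity is needed here.

### 3.2 The Pruning Theorem

The proof of our main result is in Appendix A.

**Theorem 3.1 (Exact pruning).** *Let $(X,Y)$ have any distribution, and let $S$ be $2\varepsilon^2$-closed for the multi-information. Such a set exists with $|S|\le J/(2\varepsilon^2)$. For every model $f$ and every loss,*
$$\mathbb E_{r\sim\bigotimes_{i\notin S}\mu_i}\,L_\varepsilon(f_r)\ \le\ L_\varepsilon(f).\tag{2}$$
*Consequently, in any class closed under freezing, the infimum of $L_\varepsilon$ equals its infimum over models reading only $S$. If $f$ is a minimizer in the class, so is $f_r$ for every $r$ of positive probability.*

### 3.3 Implications of the Pruning Theorem

**(1) Independent features.** Here $S$ can be any maximizer of
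$$I(X_S;Y)-2\varepsilon^2|S|.$$
Thus adversarial training gains nothing from features outside the set chosen by *best-subset selection* with an $\ell_0$ penalty. For binary labels, at most $(\ln2)/(2\varepsilon^2)$ features remain, whatever interactions determine the label.

**(2) The threshold of [1] extends to all models.** In the data model of [1], a sign $X_i$ agrees with a uniform label with probability $\frac12+b_i$, independently given the label. We may take $S=\{i:I(X_i;Y)>2\varepsilon^2\}$, and $I(X_i;Y)=2b_i^2+O(b_i^4)$. To first order, the threshold is $|b_i|=\varepsilon$. This is the threshold of [1], because flipping a sign with probability $\varepsilon$ moves it by $2\varepsilon$ on average.

**(3) The constant is sharp.** Take a single such feature with $b>\varepsilon$. Predicting by its sign has adversarial error at most $\frac12-b+\varepsilon<\frac12$, so it cannot be pruned. Letting $b/\varepsilon\to1$ and $\varepsilon\to0$ shows that $2\varepsilon^2$ cannot be replaced by $c\varepsilon^2$ with $c>2$.

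**(4) Natural accuracy.** Suppose the loss lies in $[0,1]$ and $f$ minimizes $L_\varepsilon$ over a class closed under freezing. If $g$ is in the class and reads $s$ features, a union bound gives
$$L_0(f)\le L_\varepsilon(f)\le L_\varepsilon(g)\le L_0(g)+\varepsilon s.$$
In particular, suppose $S$ is $2\gamma^2$-closed. For every $\varepsilon$ with $\gamma\le\varepsilon\le\delta/|S|$, the minimizer can be frozen outside $S$, and its natural loss is within $\delta$ of the best model in the class reading $S$. This is a rigorous form of the "goldilocks zone" of [1].

### 3.4 Weakly Dependent Features

For a Markov chain, $J$ grows linearly in $d$, but exact pruning can survive. Suppose $X$ has full support. Let $A_{ji}$ be the largest total variation distance between two conditional laws of $X_j$ given $X_{-j}$ whose conditions differ only at $i$, and put $A_{jj}=0$. *Dobrushin's condition* [17] is
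$$\max_j\sum_iA_{ji}\le\alpha<1.$$

**Theorem 3.2 (Exact pruning under weak dependence).** *Assume Dobrushin's condition, and let the label depend on $X$ arbitrarily. Let $S$ maximize $I(X_S;Y)-2(1-\alpha)^2\varepsilon^2|S|$. Then*
$$|S|\le\frac{H(Y)}{2(1-\alpha)^2\varepsilon^2}.$$
*For every real-valued model $f$ and every loss convex in the prediction, $\bar f(x)=\mathbb E[f(X)\mid X_S=x_S]$ satisfies $L_\varepsilon(\bar f)\le L_\varepsilon(f)$.*

The proof is in Appendix B.

## 4 Feature Concentration under Arbitrary Dependence

Tabular data often contain many noisy measurements of a few latent attributes. Then $J$ is large and Dobrushin's condition may fail, while $D$ stays small.

In Sections 4 and 5, labels lie in $\{0,1\}$, models take values in $[0,1]$, and the loss is $|f(x)-y|$. This *error loss* is the error probability of a classifier that outputs 1 with probability $f(x)$. Let $L_\varepsilon^*$ be the minimum of $L_\varepsilon$ over all models.

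### 4.1 A Closed Form for the Optimal Adversarial Loss

Let $c_i(f)$ be the largest change in $f$ caused by changing feature $i$ alone. Put
$$\|f\|=\sum_ic_i(f),\qquad d_w(x,x')=\sum_iw_i\mathbf 1[x_i\ne x_i'].$$
The next lemma is an instance of the duality between transport robustness and Lipschitz regularization [9].

**Lemma 4.1 (Closed form).** *Every model satisfies $L_\varepsilon(f)\le L_0(f)+\varepsilon\|f\|$, and*
$$L_\varepsilon^*=\min_f\big(L_0(f)+\varepsilon\|f\|\big).$$
*A minimizer on the right has $\|f\|\le1/(2\varepsilon)$.*

*Proof.* The inequality follows from $|f(x)-f(x')|\le d_{c(f)}(x,x')$.

Conversely, linear programming duality gives, for each $f$, a vector $w\ge0$ with
$$L_\varepsilon(f)=\varepsilon\|w\|_1+\mathbb E\max_{x'}\big(|f(x')-Y|-d_w(X,x')\big).$$
Put $\tilde f(x)=\min_{x'}\big(f(x')+d_w(x,x')\big)$. Then $0\le\tilde f\le f$ and $c_i(\tilde f)\le w_i$. The inner maximum equals $1-\tilde f(X)$ when $Y=1$, and is at least $\tilde f(X)$ when $Y=0$. Hence $L_0(\tilde f)+\varepsilon\|\tilde f\|\le L_\varepsilon(f)$.

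The last claim follows by comparison with the constant model $1/2$. ∎

### 4.2 Compression for Every Distribution

**Theorem 4.1 (Concentration under arbitrary dependence).** *For every distribution with binary labels and every integer $k\ge1$, some model $g$ reading at most $4k$ features has, under the error loss,*
$$L_\varepsilon(g)\le L_\varepsilon^*+\frac7\varepsilon\sqrt{\frac{1+D}{k}}.$$

The proof, in Appendix C, first finds a latent variable that carries at most $D$ nats about the record and makes most features nearly independent. It then samples features and compares latent values on that sample. The comparison is built so that the bound on $\|g\|$ does not increase on average, which keeps the compressed model robust.

The link between small $D$ and mixtures of product measures is due to Austin [18]. The comparison tests are those of Yatracos [19], and the sampling follows Maurey [13].

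## 5 Lower Bounds on Synthetic Datasets

**Theorem 5.1 (Lower bounds).** *There is a universal $c>0$ such that the following hold under the error loss for $\varepsilon<c$.*

1. *There is a distribution with independent features for which every model reading at most $c/\varepsilon^2$ features has $L_0\ge L_\varepsilon^*+1/32$.*
2. *For every integer $M\ge\varepsilon^{-5}$, there is a distribution with $D\le\ln M$ and $L_\varepsilon^*\le1/10$ for which every model reading at most $c(\ln M)/\varepsilon^2$ features has $L_0\ge2/5$.*

The proof is in Appendix D. The second part shows that no bound in terms of $\varepsilon$ alone can hold for all distributions. We next compare with two other adversaries.

**Proposition 5.1 (Other adversaries).** *Let the features be independent uniform bits.*

1. *Against real-valued $\ell_\infty(\varepsilon)$ perturbations with $\varepsilon<1/2$, there is a label for which the optimal adversarial error is 0, while every model ignoring a feature has natural error $1/2$.*
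2. *Suppose attacks must satisfy $\Pr[X_i'\ne X_i\mid X,Y]\le\varepsilon$ for all $i$, with $\varepsilon\le1/16$. For a suitable $d$ and label, the optimal adversarial error is at most $1/8$, while natural error at most $1/4$ requires $2^{\Omega(1/\varepsilon)}$ features.*

*Proof.* For the first part, let the label be the parity of all bits. A model can round its inputs and compute it.

For the second, let $a=\lfloor1/(8\varepsilon)\rfloor-1$. Let $a$ bits address one of $2^a$ further bits, and let the addressed bit be the label. Given the record, an attack changes this function with probability at most $(a+1)\varepsilon\le1/8$. A model reading fewer than $2^{a-1}$ features misses the addressed bit with probability above $1/2$, and then errs with probability $1/2$. ∎

On both datasets, Theorem 3.1 shows that column-budget training needs only $(\ln2)/(2\varepsilon^2)$ features.

## 6 Conclusion and Future Work

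With valid perturbations and a budget per column, the relevance filter of [1] holds for arbitrary models. The number of features needed is of order $\varepsilon^{-2}$ times a measure of dependence in the data.

These results concern the population objective. Theorem 3.1 applies to an empirical distribution too, but its multi-information is typically large when $d$ is much greater than the logarithm of the sample size. A finite-sample theory will have to restrict the capacity of the model. We also make no claim that gradient methods find the minimizers. It remains open to extend Theorem 4.1 to fixed architectures and to more than two labels.

## Appendix A Proof of Theorem 3.1

The size bound is the first part of Lemma 3.1.

Fix an ordering of $S^c$. Apply Lemma 2.1 to the features outside $S$, with $V=(X_S,Y)$ and $q_j=\mu_j$. Then
$$\kappa_j=H(X_j)-H(X_j\mid Y,X_S,X_{<j}),$$
which is the increment of $j$ for the multi-information. The resulting vector $R$ has law $\bigotimes_{j\notin S}\mu_j$ and is independent of $(X_S,Y)$.

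Now draw the ordering as in Lemma 3.1, independently of the data. The joint law of $(X_S,Y,R)$ is the same for every ordering, so $R$ remains independent of $(X_S,Y)$. Moreover,
$$\Pr[R_j\ne X_j]\le\mathbb E\sqrt{\kappa_j/2}\le\varepsilon\qquad(j\notin S).$$

For each $r$, choose an optimal attack on $f_r$. Since $f_r$ reads only $S$, this attack can be described by a kernel $K_r(x_S'\mid x_S,y)$. Attack $f$ by setting $X'_{S^c}=R$ and drawing $X_S'$ from $K_R(\cdot\mid X_S,Y)$.

Given $R=r$, the pair $(X_S,Y)$ has its original law. Hence each column in $S$ changes with conditional probability at most $\varepsilon$, and the conditional expected loss is $L_\varepsilon(f_r)$. We have constructed an $\varepsilon$-attack with expected loss $\mathbb E\,L_\varepsilon(f_R)$, which proves (2).

In particular, some $f_r$ is at least as good as $f$. If $f$ is a minimizer in a class closed under freezing, every $f_r$ satisfies $L_\varepsilon(f_r)\ge L_\varepsilon(f)$. Then (2) forces equality for every $r$ of positive probability. ∎

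## Appendix B Proof of Theorem 3.2

Let $\nu$ be the law of $X$. We use Dobrushin's coupling in the following form. For any $T\subseteq[d]$ and two assignments to $X_T$, the two conditional laws of $X$ have a coupling whose disagreement probabilities $e_j$ satisfy
$$e_j\le(Ae)_j\qquad(j\notin T).\tag{3}$$
To obtain it, run two Gibbs samplers that update the same random coordinate outside $T$ using a maximal coupling, and take a stationary law of the pair. Full support ensures that its marginals are the two conditional laws. Stationarity gives (3). By linearity, (3) remains true when the two assignments are random.

Put $\theta=2(1-\alpha)^2\varepsilon^2$. Lemma 3.1, applied to $F(T)=I(X_T;Y)$, gives the size bound and a random ordering.

For a fixed ordering, define a law $Q_t$ as follows. Draw $Y$, $X_S$ and the first $t$ other features from the data. Then draw the remaining features from $\nu$, conditionally on the features already drawn. The last of these laws is the data distribution. Under $Q_0$, the features outside $S$ are independent of $Y$ given $X_S$.

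Let $j$ be the $t$-th feature. Couple $Q_t$ and $Q_{t-1}$ by sharing the label and all earlier features, coupling feature $j$ maximally, and using (3) for the rest. By Pinsker's inequality, feature $j$ disagrees with probability $\rho_j\le\sqrt{\kappa_j/2}$, where $\kappa_j$ is its increment.

Glue these couplings and average over the ordering. This gives $(X^\circ,Y)\sim Q_0$ with $X_S^\circ=X_S$. The sum $e^\circ$ of the averaged disagreement vectors bounds the disagreement probabilities of $X$ and $X^\circ$. It vanishes on $S$ and satisfies
$$e_j^\circ\le(Ae^\circ)_j+(1-\alpha)\varepsilon\qquad(j\notin S).$$

Next draw $X_S'$ from an optimal attack on $\bar f$, using only $(X_S,Y)$ and fresh randomness. Given $(X_S,Y,X_S')$, the vector $X^\circ$ has law $\nu(\cdot\mid X_S)$. Couple it by (3) to $X'\sim\nu(\cdot\mid X_S')$, and let $e'$ be the disagreement vector of this step.

The vector $e=e^\circ+e'$ bounds the disagreement probabilities of $X$ and $X'$. It is at most $\varepsilon$ on $S$. Its maximum $m$ outside $S$ satisfies
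$$m\le\alpha\max(m,\varepsilon)+(1-\alpha)\varepsilon,$$
so $m\le\varepsilon$. Thus $X'$ is an $\varepsilon$-attack. Given $(X_S',Y)$ it has law $\nu(\cdot\mid X_S')$, so Jensen's inequality yields
$$L_\varepsilon(f)\ge\mathbb E\,\ell(f(X'),Y)\ge\mathbb E\,\ell(\bar f(X'),Y)=L_\varepsilon(\bar f).\qquad∎$$

## Appendix C Proof of Theorem 4.1

We may assume $k\ge1+D$, since otherwise the bound exceeds 1. Let $f$ be a minimizer in Lemma 4.1, and put $w_i=c_i(f)$. Set
$$W=\frac1{2\varepsilon},\qquad\tau=\frac Wk,\qquad\theta=\frac{1+D}k,\qquad\eta=W\sqrt\theta,\qquad\beta=\frac{1+D}\eta.$$
Then $\|w\|_1\le W$, $W\ge1$, $\beta\tau\le1$ and $\beta\tau W=\eta$.

**Step 1: The features that are always kept.** Define
$$F(T)=H(X_T)-\sum_{i\in T}H(X_i\mid X_{-i}).$$
Adding $j$ to $T$ increases $F$ by $I(X_j;X_{-j}\mid X_T)\ge0$. Hence $0\le F\le D$. By the chain rule, $H(X_T\mid X_{T^c})\ge\sum_{i\in T}H(X_i\mid X_{-i})$, so
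$$I(X_T;X_{T^c})\le F(T)\le D.\tag{4}$$

Start with $K=\{i:w_i>\tau\}$, which has at most $k$ elements. While some feature increases $F(K)$ by more than $\theta$, add it. There are at most $k$ additions. At the end, $|K|\le2k$, and every $j$ in $B=K^c$ satisfies
$$w_j\le\tau,\qquad I(X_j;X_{-j}\mid X_K)\le\theta.$$

**Step 2: A latent variable.** Draw $Z$ from the conditional law of $X_K$ given $X_B$, using fresh randomness. Then $(Z,X_B)$ has the law of $(X_K,X_B)$. By (4),
$$I(X;Z)\le D,\qquad I(X_B;X_K\mid Z)\le I(X_B;X_K)\le D,$$
where the second bound uses the conditional independence of $Z$ and $X_K$ given $X_B$. Let $\pi$ be the law of $Z$, and let $p_j(\cdot\mid z)$ be the law of $X_j$ given $Z=z$.

Apply Lemma 2.1 to $X_B$, with $V=(Z,X_K)$ and $q_j=p_j(\cdot\mid Z)$. Call the resulting record $X^\circ=(X_K,R)$. Here
$$\kappa_j=I(X_j;X_{<j}\mid Z)+I(X_j;X_K\mid Z,X_{<j}).$$
The first term is at most $\theta$, and the second terms sum to at most $D$. By Cauchy–Schwarz,
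$$\mathbb E\,d_w(X,X^\circ)\le\sum_{j\in B}w_j\sqrt{\kappa_j/2}\le\sqrt{W(W\theta+\tau D)/2}\le\eta.\tag{5}$$

Let $h_z(x)$ be the mean of $f(x_K,\cdot)$ under $\bigotimes_{j\in B}p_j(\cdot\mid z)$. By the Efron–Stein inequality, the variance of $f(X^\circ)$ given $(Z,X_K)$ is at most $\frac14\sum_{j\in B}w_j^2\le\eta^2/4$. With $h(x)=\mathbb E[h_Z(x)\mid X=x]$, this and (5) give
$$\mathbb E|f(X)-h(X)|\le\mathbb E|f(X)-h_Z(X)|\le3\eta/2.\tag{6}$$
Coupling coordinate by coordinate also gives
$$|h_z(x)-h_{z'}(x)|\le\rho(z,z'):=\sum_{j\in B}w_j\,\mathrm{TV}\big(p_j(\cdot\mid z),p_j(\cdot\mid z')\big).\tag{7}$$

**Step 3: The compressed model.** For $j\in B$, draw $\xi_j\sim\mathrm{Bernoulli}(w_j/\tau)$, independently of each other and of everything else. Define
$$E_j^{zz'}=\{a:p_j(a\mid z)>p_j(a\mid z')\},$$
$$G_{zz'}(x)=\tau\sum_{j\in B}\xi_j\Big(p_j(E_j^{zz'}\mid z)-\mathbf 1[x_j\in E_j^{zz'}]\Big).$$

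We use the soft maximum
$$\operatorname{smax}_za(z)=\beta^{-1}\ln\sum_z\pi(z)e^{\beta a(z)}.$$
It is monotone and convex, and it commutes with adding constants. For every distribution $q$, it satisfies the Gibbs inequality
$$\operatorname{smax}_za(z)\ge\mathbb E_qa-\mathrm{KL}(q\|\pi)/\beta.\tag{8}$$
Put
$$\Delta_z(x)=\operatorname{smax}_{z'}G_{zz'}(x),\qquad g(x)=-\operatorname{smax}_z\big(-h_z(x)-\Delta_z(x)\big).$$
Then $c_j(g)\le w_j$ on $K$ and $c_j(g)\le\tau\xi_j$ on $B$. So $g$ reads only $K$ and the sampled features, and $\mathbb E_\xi\|g\|\le\|f\|$.

**Step 4: Fluctuations.** From now on, expectations include $\xi$. Fix $z$ and condition on $Z$. Both $G_{Zz}(X^\circ)$ and $G_{zZ}(X^\circ)$ are sums of independent terms, bounded in absolute value by $\tau$, with second moments at most $\tau w_j$. Their means are $0$ and $\rho(z,Z)$ respectively. Since $e^u\le1+u+u^2$ for $|u|\le1$,
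$$\mathbb E\,e^{\beta G_{Zz}(X^\circ)}\le e^{\beta\eta},\qquad\mathbb E\,e^{\beta(\rho(z,Z)-G_{zZ}(X^\circ))}\le e^{\beta\eta}.$$

Define
$$\Lambda_{z'}(x)=\operatorname{smax}_z\big(\rho(z,z')-G_{zz'}(x)\big).$$
Averaging the two bounds over $z\sim\pi$ and using Jensen's inequality gives
$$\mathbb E\,\Delta_Z(X^\circ)\le\eta,\qquad\mathbb E\,\Lambda_Z(X^\circ)_+\le\beta^{-1}\ln(1+e^{\beta\eta})\le2\eta.$$
Changing feature $j\in B$ changes $\Delta_z$ and $\Lambda_z$ by at most $\tau\xi_j$. So (5) implies
$$\mathbb E\,\Delta_Z(X)\le2\eta,\qquad\mathbb E\,\Lambda_Z(X)_+\le3\eta.\tag{9}$$

**Step 5: Approximation error.** Let $q_x$ be the law of $Z$ given $X=x$, and put $\Gamma(x)=\mathrm{KL}(q_x\|\pi)/\beta$. Then $\mathbb E\,\Gamma(X)=I(X;Z)/\beta\le\eta$.

Applying (8) to the definition of $g$ gives
$$g(x)\le h(x)+\mathbb E_{z\sim q_x}\Delta_z(x)+\Gamma(x).$$
Hence $\mathbb E(g-h)\le3\eta$ by (9).

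For the other direction, apply (8) to $\Delta_z$ and use (7). For every $z$,
$$-h_z(x)-\Delta_z(x)\le-h(x)+\Gamma(x)+\mathbb E_{z'\sim q_x}\big[\rho(z,z')-G_{zz'}(x)\big].$$
Taking the soft maximum over $z$ and using its convexity,
$$h(x)-g(x)\le\Gamma(x)+\mathbb E_{z'\sim q_x}\Lambda_{z'}(x).$$
Hence $\mathbb E(h-g)_+\le4\eta$. It follows that
$$\mathbb E|g-h|=\mathbb E(g-h)+2\,\mathbb E(h-g)_+\le11\eta,$$
and (6) gives $\mathbb E|g-f|\le12.5\eta$.

Clip $g$ to $[0,1]$, which increases neither this error nor $\|g\|$. The number of sampled features has mean and variance at most $k$, so it exceeds $2k$ with probability at most $1/k\le\eta$. In that event, replace $g$ by the constant $1/2$. The resulting model always reads at most $4k$ features, and
$$\mathbb E_\xi\big[L_0(g)+\varepsilon\|g\|\big]\le L_0(f)+\varepsilon\|f\|+13\eta=L_\varepsilon^*+13\eta.$$
Some value of $\xi$ satisfies this bound. Lemma 4.1 and $13\eta\le7\sqrt\theta/\varepsilon$ finish the proof. ∎

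## Appendix D Proof of Theorem 5.1

In both parts, write $s=2Y-1$. The natural error of a model $g$ is $\frac12-\frac12\mathbb E[s\,(2g(X)-1)]$.

**Part 1.** Let $d$ be the largest odd integer at most $(16\varepsilon)^{-2}$. Let $X$ be uniform on $\{\pm1\}^d$, put $N=d^{-1/2}\sum_iX_i$, and let $s=\operatorname{sign}N$.

Take $f=\frac12+\frac12\operatorname{clip}_{[-1,1]}(N)$, so that $\|f\|\le\sqrt d$. Since $\min(|u|,1)\ge u^2-u^4/4$ and $\mathbb EN^4\le3$, we have $L_0(f)\le3/8$. Lemma 4.1 gives $L_\varepsilon^*\le7/16$.

The function $s$ is symmetric and has mean zero. Averaging its Fourier expansion over all sets $S$ of size $m$ therefore gives
$$\mathbb E\big(\mathbb E[s\mid X_S]\big)^2\le m/d.$$
A model reading $m\le d/256$ features thus has error at least $\frac12-\frac12\sqrt{m/d}\ge15/32$.

**Part 2.** Put $b=100\varepsilon$ and $d=\lceil256(\ln M)/b^2\rceil$. Choose $v_1,\dots,v_M\in\{\pm1\}^d$ with pairwise inner products at most $d/2$. Random vectors work with positive probability, because $M^2e^{-d/8}<1$.

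Let $Z$ be uniform on $[M]$. Given $Z$, let the $X_i$ be independent signs with means $b\,v_{Z,i}$. Then $D\le\ln M$. The label will be $s=s(Z)$, for signs $s(1),\dots,s(M)$ that we now choose.

Let $k=(\ln M)/(2b^2)$. For $|S|\le k$, the density of $X_S$ given $Z=z$, relative to the uniform measure, is
$$\lambda_z=\prod_{i\in S}(1+b\,v_{z,i}x_i),\qquad\|\lambda_z\|_2\le e^{b^2k/2}=M^{1/4}.$$
Every model reading $S$ has error at least $\frac12-\frac12N_S$, where $N_S=\big\|M^{-1}\sum_zs(z)\lambda_z\big\|_2$.

For independent uniform signs, $\mathbb EN_S\le M^{-1/4}$, and changing one sign changes $N_S$ by at most $2M^{-3/4}$. McDiarmid's inequality gives
$$\Pr\big[N_S>(1+\sqrt{2d})M^{-1/4}\big]\le e^{-d}.$$
There are at most $2^d$ sets $S$, so some choice of signs avoids all these events. For $M\ge\varepsilon^{-5}$ and small enough $\varepsilon$, the threshold is at most $1/5$. Thus every model reading at most $k$ features has error at least $2/5$. The case $S=\emptyset$ shows that both labels occur.

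It remains to bound $L_\varepsilon^*$. Put $m_z(x)=\langle v_z,x\rangle/d$. Given $Z$, the mean of $m_Z(X)$ is $b$, and the mean of every other $m_z(X)$ is at most $b/2$. By Hoeffding's inequality, all are within $b/8$ of their means with probability at least $1-2/M$. On that event, the model
$$f=\operatorname{clip}_{[0,1]}\Big(\frac12+\frac2b\Big(\max_{s(z)=1}m_z-\max_{s(z)=-1}m_z\Big)\Big)$$
equals $Y$. Also $\|f\|\le8/b$. By Lemma 4.1,
$$L_\varepsilon^*\le2/M+8\varepsilon/b\le1/10.\qquad∎$$
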